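# Optimal Gaussian Process Prediction with Input Error: Whole-Path Recovery from Finitely Many Sites and Improvement at Every Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahman and Taskin (2026) found conditions under which a small Gaussian input error lowers the mean squared error (MSE) of kriging adjusted for location error (KALE), the best linear predictor. We show that for the optimal predictor, the posterior mean, the improvement is neither small nor local. Suppose observations are replicated at $p+1$ affinely independent nominal inputs in $\mathbb R^p$. For every positive input-error variance and every known noise distribution, the optimal MSE tends to zero at every target. The KALE MSE and, away from the sites, the error-free MSE stay bounded below. We prove this on the line for all Matérn covariances and the squared-exponential covariance, and in every dimension for Matérn smoothness at most one. For the squared-exponential covariance in any dimension, with a bounded space-filling design, the optimal MSE given the path is $n^{-1+o(1)}$, while KALE converges more slowly than any power of $n$. In that setting, with Gaussian observation noise and a target outside the design region, input error improves the optimal predictor by an unbounded factor and worsens KALE by an unbounded factor.

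## 1 Introduction

Gaussian process (GP) regression is used to predict spatial fields, time series and the output of computer models. The recorded input of an observation often differs from the input at which it was taken. Cressie and Kornak (2003) introduced KALE for this situation, and Wang et al. (2022) studied it under infill sampling.

Input error makes the observations non-Gaussian, so KALE need not be optimal. Cervone and Pillai (2015) computed the posterior mean by Monte Carlo, and Offen (2026) expanded it for small input-error variance at a fixed sample size. We know of no published result on its large-sample error in this model. For a deterministic regression function, the model is Berkson regression, where standard estimators deconvolve the conditional mean (Delaigle et al., 2006). Meister (2010) showed that Gaussian error permits recovery outside a bounded design interval, by analytic continuation from a continuum of nominal inputs.

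Cervone and Pillai (2015) noticed that input error can lower the KALE MSE for one observation. Rahman and Taskin (2026) obtained a first-order criterion for any finite design, and asked what happens beyond small variances. Behind this lies a more basic question: how much more can perturbed observations reveal than exact ones?

Theorem 1 shows that they can reveal the entire path when exact observations reveal only finitely many values. On the line, two nominal inputs suffice. Theorem 2 and Corollary 1 treat space-filling designs for the squared-exponential (SE) covariance. Error-free kriging is then already nearly parametric, yet input error still improves extrapolation, and KALE gets the direction of the effect wrong.

Replication at one site reveals a weighted occupation measure of the path. The closest precedents for Theorem 1 are therefore the results of Pemantle et al. (2001) and Zhao and Zhao (2026) on what the angular occupation measure of Brownian motion determines. By contrast, the unweighted occupation measure does not determine a linear Brownian path (Warren and Yor, 1998). Lemmas 1 and 2 extract products of weights from fine fluctuations. Their prototype is the spatial quadratic variation of Brownian local time (Perkins, 1982), and Lemma 1 uses local nondeterminism (Berman, 1973; Pitt, 1978). Theorem 2 uses higher moments of the response. Wang (2004) used two moments in parametric Berkson models, and Henrion and Lasserre (2020) studied recovery of a function from moments of its graph.

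## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\phi$ for the standard normal density on $\mathbb R^p$. The positive constants $C$ and $c_0$ may depend on the model and change between lines.

### 2.2 The observation model

Let $f$ be a centered stationary GP on $\mathbb R^p$ with continuous paths, covariance $c$ and reproducing kernel Hilbert space $\mathcal H$. We normalize $c(0)=1$ and observe
$$y_i=f(s_i+U_i)+\epsilon_i,\qquad U_i\overset{\rm iid}{\sim}N_p(0,\sigma_u^2\mathbf I_p),\qquad i\le n.$$
The $\epsilon_i$ are iid and centered, with variance $\eta\ge0$. The process and the two error sequences are independent, and their laws are known. When $\sigma_u>0$, we rescale the inputs in proofs so that $\sigma_u=1$.

The Matérn covariance of smoothness $\nu$ has spectral density proportional to $(\ell^{-2}+|\omega|^2)^{-\nu-p/2}$. The case $\nu=1/2$ is the exponential covariance. The SE covariance is $c(h)=e^{-|h|^2/\ell^2}$.

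### 2.3 Linear and optimal prediction

Fix a target $s^*$. Let $M_n(\sigma_u^2)$ be the MSE of KALE, and $M_n^*(\sigma_u^2)$ that of $\mathbb E\{f(s^*)\mid\mathbf y_n\}$.

Let $Sh(s)$ be the average of $h(s+U_1)$ over $U_1$, and put $v_0=\mathbb E\operatorname{Var}(y_i\mid f)$. A linear predictor with weights $\lambda_i$ has MSE
$$\mathbb E\Big\{\sum_i\lambda_iSf(s_i)-f(s^*)\Big\}^2+v_0\sum_i\lambda_i^2.\tag{1}$$
Thus $M_n$ is the posterior variance for Gaussian observations $Sf(s_i)+N(0,v_0)$. For $v_0>0$, this gives
$$M_n(\sigma_u^2)=\sup_{0\ne h\in\mathcal H}\frac{h(s^*)^2}{\|h\|_{\mathcal H}^2+v_0^{-1}\sum_iSh(s_i)^2}.\tag{2}$$

## 3 Main result

We make two assumptions.

**(G1)** The nominal inputs belong to a fixed finite set. This set contains affinely independent points $x_0,\dots,x_p$, and the number of observations at each $x_j$ tends to infinity.

**(G2)** Either $p=1$ and the covariance is SE or Matérn with any $\nu>0$, or $p\ge2$ and it is Matérn with $0<\nu\le1$.

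**Theorem 1 (Finitely many sites determine the path).** *Assume (G1)–(G2). For every $\sigma_u^2>0$, every noise distribution and every $s^*\in\mathbb R^p$,*
$$M_n^*(\sigma_u^2)\longrightarrow0.$$
*In contrast, $\inf_nM_n(\sigma_u^2)>0$, and $\inf_nM_n^*(0)>0$ unless $s^*$ is a nominal input. The number $p+1$ is sharp: if all nominal inputs lie in a hyperplane, then $\inf_nM_n^*(\sigma_u^2)>0$ for every target off it.*

### 3.1 Proof of Theorem 1

Put $w_j(t)=\phi(t-x_j)$. A *monomial* is a nonempty product of the $w_j$, with repetition allowed. Define
$$Z_u(\lambda)=\int u(t)e^{i\lambda f(t)}\,dt.$$
Let $\mathcal G$ be the completed $\sigma$-field generated by $Z_{w_0},\dots,Z_{w_p}$, and call $\mathcal G$-measurable variables *observable*. Since $L^2(\mathcal G)$ is a closed subspace, weak $L^2$ limits of observable variables are observable. Three lemmas show that $f(s^*)$ is observable.

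**Lemma 1 (Rough fields).** *For a Matérn covariance with $\nu\le1$, in any dimension, $f(s^*)$ is observable.*

*Proof.* Put $\gamma(h)=\mathbb E\{f(h)-f(0)\}^2$. Let $\varpi(r)=r^{2\nu-2}$ if $\nu<1$, and $\varpi(r)=\log(e+1/r)$ if $\nu=1$. The Bessel representation of $c$ gives $\gamma(h)\asymp|h|^2\varpi(|h|)$ for $|h|\le1$. It also shows that the Hessian of $c$ is $O(\varpi(|h|))$, and that $c$ is Hölder of order $\min(1,2\nu)$.

A smooth bump of height one and scale $r\le1$ has squared $\mathcal H$-norm $O(r^{-2\nu})$. Suppose the points $t_i$, $i\in I$, lie in $B(t,r/2)$ and the others lie outside $B(t,r)$. Cauchy–Schwarz in $\mathcal H$ then gives
$$\operatorname{Var}\sum_ia_if(t_i)\ge c_0r^{2\nu}\Big(\sum_{i\in I}a_i\Big)^2.\tag{3}$$

Fix monomials $u,v$ and $\lambda\in\mathbb R$. For large $\xi$, set
$$\rho=\Big(\frac{\log\xi}{\xi}\Big)^{1/\nu},\qquad m_\xi=\int_{|h|\le\rho}e^{-\xi^2\gamma(h)/2}dh,\qquad X_\xi=\frac{Z_u(\xi+\lambda)\overline{Z_v(\xi)}}{m_\xi}.$$
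The order of $m_\xi$ is $\xi^{-p/\nu}$ if $\nu<1$, and $(\xi\sqrt{\log\xi})^{-p}$ if $\nu=1$. It is unchanged when the factor $1/2$ in the exponent is replaced by another positive constant. We claim that $X_\xi\to Z_{uv}(\lambda)$ weakly in $L^2$.

*Boundedness.* With $a=(\xi+\lambda,-\xi,-\xi-\lambda,\xi)$,
$$\mathbb E|X_\xi|^2=m_\xi^{-2}\int u(t_1)v(t_2)u(t_3)v(t_4)\exp\Big\{-\tfrac12\operatorname{Var}\sum_ia_if(t_i)\Big\}\,dt_1\cdots dt_4 .$$
If one point is farther than $\rho$ from all the others, the variance is at least $c_0\log^2\xi$ by (3). These configurations are negligible.

Otherwise the points split into two pairs of diameter at most $2\rho$. Let $\delta=\xi^{-b}$, with $b>0$ small. Pairs within distance $\delta$ of each other contribute $O(m_\xi^{-2}\rho^{2p}\delta^p)=o(1)$. For more distant pairs, the lags $h,h'$ within the pairs have length at most $\rho$, and there are two cases.

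- If the coefficients within a pair have the same sign, (3) gives variance at least $c_0\xi^2\delta^{2\nu}$. This case is negligible.
- If they have opposite signs, the sum is $\xi$ times a sum of two increments, plus a variable of bounded variance. The increments have absolute correlation at most $C\varpi(\delta/2)/\varpi(\rho)$, which is at most $1/2$ for small $b$. The variance is then at least $\xi^2\{\gamma(h)+\gamma(h')\}/4-C$, so the contribution is $O(1)$.

*The limit.* Let $l$ be a finite linear combination of values of $f$. Then
$$\mathbb E[X_\xi e^{il}]=m_\xi^{-1}\iint u(t)v(t+h)\exp\Big(-\tfrac12\operatorname{Var}\big[l+\lambda f(t)+\xi\{f(t)-f(t+h)\}\big]\Big)dh\,dt .$$
For $|h|>\rho$, the variance is at least $c_0\log^2\xi-C$. For $|h|\le\rho$, the covariance between $l+\lambda f(t)$ and the last term is
$$O\big(\xi|h|^{\min(1,2\nu)}\big)=o(1)\,\xi\sqrt{\gamma(h)},$$
uniformly in $t$ and $h$. The exponential therefore equals
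$$\mathbb Ee^{i\{l+\lambda f(t)\}}\big\{e^{-\xi^2\gamma(h)/2}+o(1)e^{-\xi^2\gamma(h)/4}\big\}.$$
Hence $\mathbb E[X_\xi e^{il}]\to\mathbb E[Z_{uv}(\lambda)e^{il}]$. The variables $e^{il}$ span a dense subspace of $L^2(\sigma(f))$, which proves the claim.

By induction, $Z_u(\lambda)$ is observable for every monomial $u$. The map $w=(w_0,\dots,w_p)$ is bounded and continuous. It is injective, because the functions $\log(w_j/w_0)$ are affine coordinates on $\mathbb R^p$. Polynomials in $w$ are thus dense in $L^1(w_0\,dt)$, so $\int_Be^{i\lambda f}$ is observable for every ball $B$. Shrinking $B$ to $s^*$ shows that $e^{i\lambda f(s^*)}$ is observable for every $\lambda$. ∎

**Lemma 2 (Differentiable Matérn processes).** *If $p=1$ and $\nu>1$, then $f(s^*)$ is observable.*

*Proof.* For a monomial $u$ of degree $k$, put $a_u=k(2\nu+1)-2\nu$ and
$$D_u(y)=\sum_{t:\,f(t)=y}u(t)|f'(t)|^{-a_u}.$$
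Note that $a_{uv}=a_u+a_v+2\nu$.

By Rice's formula (Azaïs and Wschebor, 2009), a unit interval contains on average $O(1)$ solutions of $f=y$, and $O(\vartheta^2)$ solutions with $|f'|\le\vartheta$. These bounds are uniform in $y$. So, with probability $1-O(\vartheta^2)$, all solutions satisfy
$$|f'(t)|\ge\vartheta/(1+|t|).\tag{4}$$
In particular, $D_u(y)$ is almost surely finite.

The function $D_{w_j}$ is the density whose Fourier transform is $Z_{w_j}$. Hence $D_{w_j}(y)$ is observable for almost every $y$. We show that this property passes from $u$ and $v$ to $uv$. Fix $y$ such that $D_u$ and $D_v$ are observable at every point of $y+\mathbb Q$, and let $\varepsilon\downarrow0$ through rationals.

*Splitting the process.* Put
$$\alpha=\tfrac12\min(1,\nu-1),\qquad\delta=\frac{\alpha^2}{2\nu},\qquad\Omega=\varepsilon^{\delta-1},\qquad T=\log(1/\varepsilon),$$
and fix an integer $q>\nu/\delta$. Write $X\lesssim Y$ if $\mathbb P(|X|\le\varepsilon^{-b}Y)\to1$ for every $b>0$.

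Decompose $f=f_0+f_1$ into the independent parts with frequencies $|\omega|\le\Omega$ and $|\omega|>\Omega$. Let $[\cdot]_\alpha$ denote the Hölder seminorm. Gaussian moment bounds and Kolmogorov's criterion give, uniformly on $[-3T,3T]$,
$$f_0^{(k)}\lesssim\Omega^{(k-\nu)_+},\quad[f_0']_\alpha\lesssim1,\quad f_1\lesssim\Omega^{-\nu},\quad f_1'\lesssim\Omega^{1-\nu},\quad[f_1']_\alpha\lesssim\Omega^{1+\alpha-\nu}.\tag{5}$$

Moreover, $1/f'\lesssim1$ uniformly on $\{|t|\le2T,\ |f-y|\le2q\varepsilon\}$. To see this, suppose $|f'|\le\vartheta=\varepsilon^b$ at such a point, with $b$ small. By the Hölder bound, $|f'|\le2\vartheta$ and $|f-y|\le3\vartheta s$ on an interval of length $s=\vartheta^{2/\alpha}$. The subset of $[-3T,3T]$ where these inequalities hold has expected length $O(T\vartheta^2s)$. Markov's inequality proves the assertion.

*Linearization.* Let $t_i$ be the solutions of $f_0=y$ in $[-T,T]$, and put $h_i=\varepsilon/f_0'(t_i)$. By the preceding bounds, their number and the reciprocal of their minimum spacing are $\lesssim1$. For $0\le j\le q$, the equations $f_0=y+j\varepsilon$ and $f=y+j\varepsilon$ have unique solutions $t_{ij}^0$ and $t_{ij}$ near $t_i$, and
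$$t_{ij}-t_{ij}^0\lesssim\Omega^{-\nu}\le\varepsilon^{1+\alpha},\qquad t^0_{ij}-t_i-jh_i\lesssim\varepsilon^{1+\alpha}.$$
All other solutions of $f=y+j\varepsilon$ have $|t|>T-1$. By (4) and the Gaussian decay of $u$, their contribution is smaller than any power of $\varepsilon$, in probability.

Taylor expansion and (5) give
$$u(t_{ij})|f'(t_{ij})|^{-a_u}=u(t^0_{ij})|f_0'(t^0_{ij})|^{-a_u}-\frac{a_uu(t_i)}{f_0'(t_i)|f_0'(t_i)|^{a_u}}\,f_1'(t_i+jh_i)+e_{ij}.$$
The error $e_{ij}$ has three sources.

- Moving the argument of $u$ and $f_0'$, together with the quadratic remainder, costs $\lesssim\Omega^{1-\nu-2\alpha}$.
- Freezing the coefficient at $t_i$ costs $\lesssim\Omega^{1-\nu}\varepsilon^\alpha$.
- Moving the argument of $f_1'$ costs $\lesssim\Omega^{1-\nu}\varepsilon^{\alpha^2}$.

Thus $e_{ij}\lesssim\varepsilon^{\nu-1+\alpha^2/2}$. As a function of the level, the first term on the right has $q$th derivative $\lesssim\Omega^q$. Its $q$th difference in $j$ is therefore $\lesssim(\varepsilon\Omega)^q\le\varepsilon^\nu$. With $\Delta_h^q$ denoting the $q$th difference of step $h$, we obtain
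$$V_u:=\varepsilon^{1-\nu}\Delta_\varepsilon^qD_u(y)=-\varepsilon^{1-\nu}\sum_i\frac{a_uu(t_i)}{f_0'(t_i)|f_0'(t_i)|^{a_u}}\,\Delta_{h_i}^qf_1'(t_i)+o_{\mathbb P}(1).$$

*The limit.* Given $f_0$, this sum is centered Gaussian. The spectral density $\hat c$ equals $C|\omega|^{-2\nu-1}\{1+O(\omega^{-2})\}$, so
$$\operatorname{Var}\{\Delta_{h_i}^qf_1'(t_i)\mid f_0\}=\int_{|\omega|>\Omega}|e^{i\omega h_i}-1|^{2q}\omega^2\hat c(\omega)\,d\omega=C_*|h_i|^{2\nu-2}\{1+O(\varepsilon^{c_0})\},$$
with $0<C_*<\infty$. For $i\ne i'$, one integration by parts against $e^{i\omega(t_i-t_{i'})}$ shows that the conditional covariance is $\lesssim\varepsilon^{2\nu-1}$.

The conditional covariance matrix of the sums for $u$ and $v$ thus converges in probability to a matrix $\Sigma$, with off-diagonal entry $C_*a_ua_vD_{uv}(y)$. Since $\sigma(f_0)$ increases to $\sigma(f)$,
$$e^{i(\beta_1V_u+\beta_2V_v)}\longrightarrow e^{-\beta^\top\Sigma\beta/2}\quad\text{weakly in }L^2,\qquad\beta\in\mathbb R^2.$$
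Hence $\Sigma$, and with it $D_{uv}(y)$, is observable.

*Recovering the path.* Put $X(t)=w(t)|f'(t)|^{-2\nu-1}\in\mathbb R^2$. The finite measure
$$\sum_{t:\,f(t)=y}w_0(t)|f'(t)|^{-1}\delta_{X(t)}$$
has bounded support by (4). Its moments are among the $D_u(y)$, so it is observable for almost every $y$. The direction of $X(t)$ determines $t$. The level sets of $f$ are therefore observable for a countable dense set of levels. They determine $f$, which is continuous and nowhere locally constant. ∎

**Lemma 3 (SE covariance).** *If $p=1$ and the covariance is SE, then $f(s^*)$ is observable.*

*Proof.* Almost surely, $f$ is real analytic, has critical points, and each derivative is $O((1+|t|)^{1/4})$. Its critical points are nondegenerate and have distinct values. This follows from Bulinskaya's lemma (Azaïs and Wschebor, 2009), applied to $(f',f'')$ and to $(f'(t),f'(t'),f(t)-f(t'))$. A union bound over a grid of mesh $N^{-2}$ in $[N,N+1]$, followed by Borel–Cantelli, also gives
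$$\inf_t\,(1+|t|)^2\{|f'(t)|+|f''(t)|\}>0.$$

Fix a path with these properties. Surround each critical point $z$ by an interval of length $(2+|z|)^{-C}$ on which $|f''|\ge|f''(z)|/2$. Outside the middle halves of these intervals, $1/|f'|$ grows at most polynomially. Apply stationary and nonstationary phase (Hörmander, 1990, Section 7.7) with a corresponding partition of unity. The constants grow polynomially in $|t|$, and $w_j$ has Gaussian decay. So for every $m$, as $\xi\to\infty$,
$$Z_{w_j}(\xi)=\sum_{k<m}\xi^{-k-1/2}\sum_za_{z,k,j}e^{i\xi f(z)}+O(\xi^{-m}),\qquad\sum_z|a_{z,k,j}|<\infty.$$
Each inner sum is almost periodic, and an almost periodic function that tends to zero vanishes. Hence $Z_{w_j}$ determines the critical values and all their coefficients. The leading coefficient is nonzero, and its phase $\pm\pi/4$ gives the sign of $f''(z)$.

Choose the increasing analytic coordinate $\vartheta$ with $\vartheta(0)=z$ and $f(\vartheta(x))=f(z)\pm x^2$. Then $a_{z,k,j}$ is a known nonzero multiple of the derivative of order $2k$ of $(w_j\circ\vartheta)\vartheta'$ at zero. These derivatives determine the odd analytic germs
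$$x\mapsto\int_{\vartheta(-x)}^{\vartheta(x)}w_j(t)\,dt,\qquad j=0,1.$$
Since $w_1/w_0$ is strictly monotone, an interval is determined by its two masses. This determines $\vartheta$, then $f$ near $z$, and then $f$ everywhere.

Two conditionally independent copies of $f$ given $\mathcal G$ therefore coincide almost surely. ∎

*Proof of Theorem 1.* The empirical characteristic function of the responses at $x_j$ converges almost surely to $Z_{w_j}(\lambda)\,\mathbb Ee^{i\lambda\epsilon_1}$. The second factor is known and nonzero near zero. The first is entire, because $\mathbb E\int w_je^{b|f|}<\infty$ for all $b$. Thus the infinite sample determines $\mathcal G$, and by Lemmas 1–3 it determines $f(s^*)$. Martingale convergence in $L^2$ gives $M_n^*(\sigma_u^2)\to0$.

By (1), $M_n(\sigma_u^2)$ is at least the squared distance from $f(s^*)$ to the span of finitely many variables $Sf(s_i)$. Likewise, $M_n^*(0)$ is at least its squared distance to the span of the $f(s_i)$. The spectral density is positive, so these distances are positive in the stated cases.

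Finally, suppose a hyperplane contains the inputs, and let $\bar s$ be the mirror image of $s^*$. Reflecting $f$ and the $U_i$ preserves their joint law and leaves the data unchanged. Any predictor thus has the same MSE for $f(s^*)$ and $f(\bar s)$. This gives $4M_n^*\ge\mathbb E\{f(s^*)-f(\bar s)\}^2>0$. ∎

## 4 Covariance-specific rates: the SE model

We now take the SE covariance, with $p$ arbitrary. Put $L=\lceil\log n\rceil$ and $\kappa=1/(200p)$.

**(A1)** The nominal inputs lie in a fixed compact convex set $\mathcal X$. For some fixed cube in $\mathcal X$, cut into $L^{3p}$ congruent subcubes, each subcube contains at least $nL^{-C}$ inputs when $n$ is large.

**(A2)** $(\mathbb E|\epsilon_1|^q)^{1/q}\le Cq^C$ for all $q\ge1$.

Regular grids satisfy (A1). Zero noise and Gaussian noise satisfy (A2). Let $R_n^*(\sigma_u^2)$ and $R_n(\sigma_u^2)$ be the MSEs of the posterior mean and of KALE, conditional on the path $f$.

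**Theorem 2 (Optimal rate).** *Assume (A1)–(A2) and $\sigma_u^2>0$. For every target, almost surely,*
$$R_n^*(\sigma_u^2)\le n^{-1}\exp\{(\log n)^{1-\kappa/2}\}\qquad\text{for all large }n.$$
*No predictor has conditional MSE $o_{\mathbb P}(1/n)$.*

**Proposition 1 (Linear benchmarks).** *Under (A1), $M_n(\sigma_u^2)\ge e^{-CL/\log L}$ for each $\sigma_u^2>0$ and large $n$. If also $\eta>0$ and $s^*\notin\mathcal X$, then*
$$n^{-1}e^{c_0L/\log L}\le M_n(0)\le n^{-1}e^{CL/\log L}.$$

**Corollary 1 (Opposite effects).** *Assume (A1), Gaussian noise with $\eta>0$, and $s^*\notin\mathcal X$. For every $\sigma_u^2>0$, in probability,*
$$\frac{R_n^*(\sigma_u^2)}{R_n^*(0)}\longrightarrow0,\qquad\frac{R_n(\sigma_u^2)}{R_n(0)}\longrightarrow\infty.$$

### 4.1 Proof of Theorem 2

Center the cube at the origin. The functions $e^{-z\cdot z/\ell^2}(\sqrt2z/\ell)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Hence $f$ extends to an entire function, with $\mathbb E|f(x+iv)|^2=e^{4|v|^2/\ell^2}$. All entire functions $g,h$ below are real on $\mathbb R^p$. Define
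$$\|h\|_*=\sup_{x,v\in\mathbb R^p}\frac{|h(x+iv)|e^{-A|v|^2}}{\log(e+|x|)},\qquad A=1+2/\ell^2 .$$
The mean value inequality on unit polydiscs, Gaussian tails and Borel–Cantelli give $\|f\|_*<\infty$ almost surely. By Fernique's theorem, $\mathbb P(\|f\|_*>L)\le Ce^{-c_0L^2}$.

The main step is the following estimate, proved in the Appendix. Put $K=\lfloor L^{1-\kappa}\rfloor$ and $E=\exp(L^{1-2\kappa})$.

**Proposition 2 (Stability).** *For almost every $f$, the following holds for all large $L$. If $\|g\|_*\le L$ and*
$$\Delta:=\max_{|\alpha|\le K,\ 1\le b\le K}\Big|\int t^\alpha(g^b-f^b)\phi\,dt\Big|\le e^{-L/4},$$
*then $\|(g-f)\phi\|_\infty\le\max(e^{-L},2E^2\Delta)$.*

We also need a consequence of Markov's polynomial inequality, which states that $\|\partial_j\Pi\|_\infty\le CL^2\|\Pi\|_\infty$ on the cube when $\deg\Pi\le L$. The subcubes have diameter $O(L^{-3})$. So for large $L$,
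$$\min_Q|\Pi|\le\delta\ \text{ on every subcube }Q\quad\Longrightarrow\quad\|\Pi\|_\infty\le2\delta.\tag{6}$$

*Proof of Theorem 2.* Define $a_0=1$ and $\sum_{j\le k}\binom kja_j\mathbb E\epsilon_1^{k-j}=0$ for $k\ge1$. The polynomials $A_b(y)=\sum_j\binom bja_jy^{b-j}$ satisfy $\mathbb EA_b(x+\epsilon_1)=x^b$. Therefore
$$\mathbb E\{e^{|s_i|^2/2}A_b(y_i)\mid f\}=\Lambda_{f^b}(s_i),\qquad\Lambda_u(s):=\int u(t)e^{s\cdot t}\phi(t)\,dt.$$
Induction and (A2) give $|a_j|\le L^{Cj}$ for $j\le K$. Hence $(\mathbb E|A_b(y_i)|^L)^{1/L}\le L^{CK}$ for $b\le K$.

Say that $g$ *fits* if $\|g\|_*\le L$ and, for every subcube and every $b\le K$, the average of $e^{|s_i|^2/2}A_b(y_i)-\Lambda_{g^b}(s_i)$ over the inputs in that subcube is at most $n^{-1/2}L^{C_1K}$ in absolute value. Apply the Marcinkiewicz–Zygmund inequality of order $L$ conditionally on $f$, then integrate over $f$. For large $C_1$, a moment bound and a union bound show that $f$ fits with probability at least $1-n^{-10}$.

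Let $g$ be a conditionally independent copy of $f$ given $\mathbf y_n$. Since $(g,\mathbf y_n)$ has the law of $(f,\mathbf y_n)$, the copy fits with the same probability.

Suppose both fit, and put $u=g^b-f^b$. By the intermediate value theorem, each subcube contains a point where $|\Lambda_u|\le2n^{-1/2}L^{C_1K}$. Let $\Pi$ be the Taylor polynomial of $\Lambda_u$ of degree $L$. By Cauchy–Schwarz, on the cube,
$$|\Lambda_u-\Pi|\le\|u\|_{L^2(\phi)}(C/\sqrt L)^{L+1}\le1/n .$$
Now $\int t^\alpha u\phi=\partial^\alpha\Pi(0)$. Thus (6) and Markov's polynomial inequality give $\Delta\le n^{-1/2}L^{CK}$. For $n\ge n_0(f)$, Proposition 2 yields $|g(s^*)-f(s^*)|\le n^{-1/2}L^{CK}$.

By Jensen's inequality,
$$R_n^*\le\mathbb E[\{g(s^*)-f(s^*)\}^2\mid f]\le n^{-1}L^{CK}+\zeta_n,$$
where $\zeta_n$ is the contribution of the event that $f$ or $g$ does not fit. Cauchy–Schwarz gives $\mathbb E\zeta_n\le Cn^{-5}$. So $\zeta_n\le n^{-2}$ eventually, almost surely, and the upper bound follows.

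For the lower bound, let $\bar U$ be the mean of the $U_i$, and put $F=f(\cdot+\bar U)$. By stationarity, $F$ has the law of $f$ and is independent of the errors. Since $y_i=F(s_i+U_i-\bar U)+\epsilon_i$, the vector $\bar U\sim N_p(0,\mathbf I_p/n)$ is independent of $(F,\mathbf y_n)$. But
$$f(s^*)=F(s^*)-\nabla F(s^*)\cdot\bar U+O_{\mathbb P}(1/n),$$
and $\nabla F(s^*)\ne0$ almost surely. No prediction error can therefore be $o_{\mathbb P}(n^{-1/2})$. ∎

### 4.2 Comparison with kriging

*Proof of Proposition 1.* For the first bound, translate so that $s^*=0$. Let $\omega\sim N_p(0,2\ell^{-2}\mathbf I_p)$ and $\beta^2=1+\ell^2/2$. For even $k$, put
$$h(t)=\mathbb E\{\mathrm{He}_k(\beta\omega_1)\cos(\omega\cdot t)\},$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. Then
$$h(0)=(2/\ell^2)^{k/2}(k-1)!!,\qquad\|h\|_{\mathcal H}^2=\mathbb E\,\mathrm{He}_k(\beta\omega_1)^2\le(Ck)^k.$$
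The operator $S$ inserts the factor $e^{-|\omega|^2/2}$, under which $\beta\omega$ becomes standard normal. Thus $|Sh(s)|\le|s/\beta|^k\le C^k$ on $\mathcal X$. Take $k\sim2L/\log L$, so that $k^k\ge n$, and apply (2).

For the lower bound on $M_n(0)$, choose an affine $l$ with $l(\mathcal X)\subset[-1,1]$ and $l(s^*)>1$. Put $h=T_k(l)e^{-|t|^2/\ell^2}$, where $T_k$ is the Chebyshev polynomial and $k=\lfloor L/(2\log L)\rfloor$. The basis above gives $\|h\|_{\mathcal H}^2\le(Ck)^k\le n$. Also $|h|\le1$ on $\mathcal X$ and $h(s^*)\ge e^{c_0k}$. Apply (2) again.

For the upper bound, suppose the denominator in (2) is one. Then $\|h\|_*\le1$, and each subcube contains a point where $|h|\le L^Cn^{-1/2}$. By Cauchy's estimate, the Taylor polynomial of degree $k=\lceil3L/\log L\rceil$ approximates $h$ within $(C/k)^{k/2}\le1/n$ on any fixed ball. Now (6) and Chebyshev's extrapolation inequality give $|h(s^*)|\le C^kL^Cn^{-1/2}$. ∎

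*Proof of Corollary 1.* Given $f$, the first term of (1) is multiplied by a $\chi_1^2$ variable. The second becomes $\sum_i\lambda_i^2\operatorname{Var}(y_i\mid f)\ge\eta\sum_i\lambda_i^2$. Also $\mathbb ER_n=M_n$. So $R_n/M_n$ is bounded away from zero and infinity in probability, with or without input error. Under Gaussian noise, $R_n^*(0)=R_n(0)$. Both limits now follow, because $L^{1-\kappa/2}=o(L/\log L)$. ∎

## 5 Example: A time series with two sampling times

Take the exponential covariance and replicate measurements at the nominal times $0$ and $k$. With exact timing, the Markov property shows that a forecast $q$ steps past the second time has MSE at least $1-e^{-2qk/\ell}$, however many replicates are taken. With Gaussian timing error of any variance, Theorem 1 makes the optimal MSE tend to zero for every $q$. The same is true for imputation between the two times.

The MSE also tends to zero under the SE covariance. The spacing and horizon conditions that Rahman and Taskin (2026) use for local improvement of KALE are not needed.

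## 6 Discussion

Input error spreads the actual inputs over the whole space. The mean response at a site retains one linear functional of the path, while the response distributions at $p+1$ sites can retain all of it. A criterion based on KALE can therefore miss both the size and the direction of the effect.

Our results are asymptotic and assume known model parameters. The required sample size depends on $\sigma_u^2$ and may be extremely large, so they are not advice to add error in practice. Theorem 1 gives no rate, and it leaves open differentiable fields in dimension $p\ge2$. Theorem 2 controls the MSE for almost every path. We have not determined the rate of its average over paths, which could be affected by rare realizations.

## Appendix: Proof of Proposition 2

We find a peak of $f$ near the point where $|g-f|\phi$ is largest. We then build a low-degree polynomial in $(t,f(t))$ that detects $g-f$ at that peak and cancels elsewhere. Throughout, $\theta=L^{-1/10}$ and $r=L^{8\kappa}$.

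### A.1 Peaks with isolated values

**Lemma 4.** *Almost surely, for all large $L$, every point of $B(0,2\sqrt L)$ is within $L^\kappa$ of a point $x$ such that, with $y_0=\max_{B(x,1)}f$,*
$$f(t)\le y_0-\theta\quad(1\le|t-x|\le2),\qquad\max\{|f(t)-y_0|,|\nabla f(t)|\}\ge\theta\quad(2\le|t-x|\le r).$$

*Proof.* We use the quantitative Sard theorem of Yomdin (1983), in the following form. If $u$ has $C^{2p}$ norm at most $\Lambda\ge1$ on a unit ball and $0<\theta\le1$, then $u(\{|\nabla u|\le2\theta\})$ is covered by $C(\Lambda/\theta)^{1/2}$ intervals of length $\theta$.

Call an event *negligible* if its probability decays faster than every power of $L$. Put $D=\lceil\log L\rceil$. Write $f$ as white noise convolved with a Gaussian kernel, and cut the kernel off smoothly between radii $D/4$ and $D/2$. The resulting field $\tilde f$ has dependence range $D$, and its correlation function $\tilde c$ tends uniformly to $c$. By Sobolev's inequality and Gaussian tails, outside a negligible event,
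$$\|f-\tilde f\|_{C^1(B(0,L))}\le\theta/4,\qquad\|\tilde f\|_{C^{2p}(B(0,L))}\le L^\kappa.$$

Fix a lattice point $t_0\in B(0,3\sqrt L)$. Choose $N=\lfloor L^{\kappa/2}\rfloor$ points $z_i\in B(t_0,L^\kappa/2)$ at mutual distance at least $4D$, and put $Y_i=\max_{B(z_i,1)}\tilde f$. Decompose
$$\tilde f=\tilde f(z_i)\,\tilde c(\cdot-z_i)+f^\perp,$$
with independent summands. Given $f^\perp$, the variable $Y_i$ increases in $\tilde f(z_i)$ with slope at least $c_0$. Hence $Y_i$ has a bounded density.

Call $i$ a *peak* if $\tilde f(t)\le Y_i-1$ for $1\le|t-z_i|\le D+1$. With probability at least $1/2$, we have $|f^\perp|\le CD^{1/4}$ on $B(z_i,D+1)$. Then $i$ is a peak once $\tilde f(z_i)$ exceeds a suitable multiple of $D^{1/4}$. The peak events are independent, each with probability at least $e^{-C\sqrt D}=L^{-o(1)}$. So, outside a negligible event, there are at least $3D$ peaks.

Call $i$ *blocked* if some witness $t$ with $D+1<|t-z_i|\le r$ has $|\tilde f(t)-Y_i|\le2\theta$ and $|\nabla\tilde f(t)|\le2\theta$. An unblocked peak supplies the required $x$.

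Suppose $3D$ peaks are blocked. Choose one witness for each, and draw an arrow from $i$ to $i'$ if that witness lies in $B(z_{i'},D+1)$. Every out-degree is at most one, so the graph is 3-colorable. There is thus a set $I$ of $D$ peaks with no arrows among them.

For such $I$, every $Y_i$ with $i\in I$ lies in the $2\theta$-neighborhood $\mathcal V_I$ of
$$\Big\{\tilde f(t):\ t\in B(t_0,2r)\setminus\bigcup_{i\in I}B(z_i,D+1),\ |\nabla\tilde f(t)|\le2\theta\Big\}.$$
On the event of the $C^{2p}$ bound, Yomdin's theorem shows that $\mathcal V_I$ has length at most $Cr^p(L^\kappa\theta)^{1/2}\le CL^{-3\kappa/2}$.

For each fixed $I$, the variables $Y_i$, $i\in I$, and the set $\mathcal V_I$ are mutually independent. The probability that, for some $I$, the set $\mathcal V_I$ is this short and contains all these $Y_i$ is therefore at most
$$N^D(CL^{-3\kappa/2})^D\le(CL^{-\kappa})^D.$$
This is negligible. A union bound over $t_0$ and Borel–Cantelli complete the proof. ∎

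### A.2 A polynomial test function

Fix $f$ with $\|f\|_*<\infty$ that satisfies Lemma 4. Constants may now depend on $f$.

**Lemma 5.** *Let $L$ be large, $\|h\|_*\le2L$ and $M:=\|h\phi\|_\infty\ge e^{-L}$. There is a real polynomial $\Psi(t,y)$ of degree at most $L^{1-3\kappa}$, with absolute coefficient sum at most $E$, such that*
$$\int h(t)\Psi(t,f(t))\phi(t)\,dt\ge M/E.$$

*Proof.* Put $H=h\phi/M$. Then $|H(t_1)|=1$ at some $t_1\in B(0,2\sqrt L)$. For $|v|\le\sqrt L$ we have $|H(t+iv)|\le e^{CL}$. The three-lines theorem improves this to
$$|H(t+iv)|\le e^{\Omega|v|},\qquad\Omega=C\sqrt L.\tag{7}$$
Take $x$ and $y_0$ from Lemma 4 for the point $t_1$, and choose $t_*\in B(x,1)$ with $f(t_*)=y_0$.

Let $\mathcal B=B(0,3\sqrt L)$. On the complex unit neighborhood of $\mathcal B$, the derivatives of $f$ of order at most two are $O(\log L)$. With $b=L^{-2}$, it follows that $B(t_*,2b)\subset B(x,1)$.

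*Step 1: $H$ is not too small at the peak.* Let $u(\zeta)=H(t_*+\zeta e)$, where $e$ is a unit vector pointing toward $t_1$. Put $\rho=2L^\kappa$ and $N=\lceil8\Omega\rho\rceil$. By (7), the Taylor polynomial of $u$ of degree $N$ has error at most $2e^{8\Omega\rho}(|\zeta|/8\rho)^N$ for $|\zeta|\le\rho$. Chebyshev's extrapolation inequality gives
$$1\le(2\rho/b)^N\max_{[-b,b]}|u|+4e^{8\Omega\rho}4^{-N}.$$
The last term tends to zero. Also $|\nabla H|\le C\Omega$ on $\mathbb R^p$, by (7). Therefore
$$\int_{B(t_*,2b)}H^2\ge e^{-J},\qquad J=CL^{1/2+\kappa}\log L.\tag{8}$$

*Step 2: three factors.* Put
$$j=\lceil L^{1/2+2\kappa}\rceil,\qquad m=\lceil L^{1/2+3\kappa}\rceil,\qquad k=\lceil L^{1/2+4\kappa}\rceil,\qquad d=\lceil4\log L\rceil.$$
Let $P$ be the Taylor polynomial of $H$ at $x$ of degree $j$. Cauchy's estimate on the polydisc of radius 3 gives $|H-P|\le e^{C\Omega}2^{-j}$ on $B(x,1)$, and $|P(z)|\le L^{2j}$ for $|z-x|\le L$.

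With $q(w)=i/(w-1+i)$, define
$$\Gamma(w)=\frac{1-q(w)^d}{1-w}=-\frac{1+q(w)+\dots+q(w)^{d-1}}{w-1+i}.$$
Its only pole is $1-i$, and it has the following properties.

- If $\operatorname{Im}w\ge0$, then $|q|\le1$, so $|\Gamma|\le\min(d,2/|1-w|)$.
- If $w\le0$ is real, then $|q|^d\le1/L$, so $\Gamma^m=(1-w)^{-m}\{1+O(m/L)\}$.
- If $|\operatorname{Im}w|\le1/2$, then $|\Gamma|^m\le2^{(d+1)m}\le e^k$.

Set
$$G(y)=\Gamma\Big(\frac{y-y_0}{\theta^3}\Big)^m,\qquad W(z)=\Big\{1+\frac{(z-x)\cdot(z-x)}{r^2}\Big\}^{-k},\qquad F=H\,P\,W\,G(f).$$

*Step 3: deforming the contour.* Choose a smooth $\psi$ with values in $[0,1]$ and bounded gradient. Let it equal one for $2\le|t-x|\le r$, and vanish for $|t-x|\le1$ and for $|t-x|\ge r+1$. Put $V=L^{-\kappa}\psi\nabla f$ and $\mu=L^{-\kappa}\psi|\nabla f|^2$. Then $|V|\le1$, the Jacobian $DV$ is bounded, and
$$|f(t+isV)-f(t)-is\mu|\le s\mu/4,\qquad0\le s\le1.$$
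So $\operatorname{Im}f\ge0$ throughout the deformation, and $F$ is holomorphic there. Stokes' theorem gives
$$\int_{\mathcal B}F(t)\,dt=\int_{\mathcal B}F(t+iV(t))\det\{\mathbf I_p+iDV(t)\}\,dt.$$
We split the right side into three regions.

- On $B(x,1)$ the contour is real, $\operatorname{Re}G(f)\ge0$, $|G(f)|\le2$ and $e^{-\sqrt L}\le W\le1$. On $B(t_*,2b)$ the argument of $\Gamma$ lies in $[-1/m,0]$, so $\operatorname{Re}G(f)\ge c_0$. By (8), the contribution has real part at least $e^{-2J}-Ce^{C\Omega}2^{-j}$.
- For $1<|t-x|\le r$, Lemma 4 gives $|f(t+iV)-y_0|\ge\frac34L^{-\kappa}\theta^2\ge10\theta^3$. Thus $|G(f)|\le e^{-m}$, while $|W|\le e^{\sqrt L}$. The contribution is at most $e^{-m+Cj\log L}$ in modulus.
- For $|t-x|>r$, we have $|W|\le e^{-k/2}$ and $|G(f)|\le d^m$. The contribution is at most $e^{-k/4}$ in modulus.

It follows that $\operatorname{Re}\int_{\mathcal B}F\ge e^{-3J}$.

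*Step 4: passing to polynomials.* We use Bernstein's estimate (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $e^k$ on $|\operatorname{Im}w|\le1/2$, and $Y\ge1$, then its Chebyshev partial sum of degree $N$ on $[-Y,Y]$ has error at most $8Ye^{k-N/(4Y)}$.

Apply this with $N=\lceil12Yk\rceil$ to $\Gamma^m$, taking $Y=L^{3/10+\kappa}$. Apply it also to the even function $(1+w^2)^{-k}$, taking $Y=6\sqrt L/r$. We obtain polynomials $\tilde G(y)$ and $\tilde W(t)$ with
$$|\tilde G(f)-G(f)|\le e^{-k},\qquad|\tilde W-W|\le e^{-k}\qquad\text{on }\mathcal B.$$
Their degrees are $O(L^{4/5+5\kappa})$ and $O(L^{1-4\kappa})$.

Let $\Psi=\operatorname{Re}(P\tilde W\tilde G)$, which has degree at most $L^{1-3\kappa}$. A polynomial of degree $N$ has coefficient sum at most $C^N$ times its supremum on $[-1,1]$. Each substitution made above multiplies this sum by at most $L^{CN}$. So the coefficient sum of $\Psi$ is at most $\exp(CL^{1-3\kappa}\log L)\le E$.

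Replacing $W,G$ by $\tilde W,\tilde G$ changes the integral over $\mathcal B$ by at most $e^{-k/2}$. By Gaussian decay, $\int_{\mathcal B^c}|H\,\Psi(t,f)|\le e^{-L}$. Hence $\int H\,\Psi(t,f)\ge e^{-3J}/2\ge1/E$. ∎

### A.3 The nonlinear remainder

**Lemma 6.** *Let $\|h\|_*\le B$ with $B\ge1$, and put $M=\|h\phi\|_\infty$. Then*
$$M\le Ce^K\max_{|\alpha|\le K}\Big|\int t^\alpha h\phi\Big|+CBe^{-c_0K},\qquad\|h^2\phi\|_\infty\le CBM^{1+c_0}.$$

*Proof.* By scaling, take $B=1$, so that $M<1$. Shifting the contour gives $|\widehat{h\phi}(\omega)|\le Ce^{-c_0|\omega|^2}$. Taylor expansion of $e^{i\omega\cdot t}$ gives
$$|\widehat{h\phi}(\omega)|\le e^{\sqrt p|\omega|}\max_{|\alpha|\le K}\Big|\int t^\alpha h\phi\Big|+C\big(C|\omega|/\sqrt K\big)^{K+1}.$$
Use the second bound when $|\omega|$ is below a small multiple of $\sqrt K$, and the first elsewhere. Fourier inversion proves the first inequality.

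For the second, fix $t$ and a small $\beta>0$. Consider $u(\zeta)=h((1-\beta\zeta)t)$ on the disc $|\zeta|\le3$. We have $|u|\le CMe^{(1-\beta)|t|^2/2}$ on $[1,2]$, and $|u|\le C_\beta e^{10A\beta^2|t|^2}$ on the disc. Let $\pi_0>0$ be the harmonic measure of $[1,2]$ at zero in the slit disc, and choose $\beta\le\pi_0/(40A)$. The two-constants theorem gives
$$|h(t)|\le C\big\{Me^{(1-\beta/2)|t|^2/2}\big\}^{\pi_0}.$$
If $e^{-|t|^2/2}\ge M^{1+\beta/4}$, then $h(t)^2\phi(t)\le M|h(t)|\le CM^{1+\pi_0\beta/4}$. Otherwise, $h(t)^2\phi(t)\le\log^2(e+|t|)\,\phi(t)\le CM^{1+\beta/8}$. ∎

*Proof of Proposition 2.* Put $h=g-f$, and suppose $M=\|h\phi\|_\infty\ge e^{-L}$. The first part of Lemma 6 gives $M\le e^{-c_0K}$.

Take $\Psi$ from Lemma 5, and put $Q(t,y)=\int_0^y\Psi(t,y')\,dy'$. This polynomial has degree at most $K$ and coefficient sum at most $E$. For $y$ between $f(t)$ and $g(t)$,
$$|\partial_y\Psi(t,y)|\le LE\{CL(1+|t|)\}^{L^{1-3\kappa}}.$$
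Expand $Q$ to second order in $y$. Bound the remainder by the second part of Lemma 6 on $\mathcal B$, and by Gaussian decay outside it. This yields
$$E\Delta\ge\int\{Q(t,g)-Q(t,f)\}\phi\,dt\ge\frac ME-E^3M^{1+c_0}-e^{-2L}.$$
Since $e^{-L}\le M\le e^{-c_0K}$ and $\log E=o(K)$, the right side is at least $M/(2E)$ for large $L$. Hence $M\le2E^2\Delta$. ∎
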